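\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm,times}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\Mt}{\tilde{M}}
\newcommand{\rhot}{\tilde{\rho}}
\newcommand{\Ot}{\tilde{O}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\gap}{gap}

\title{Regret Bounds for Reinforcement Learning in Terms of Global Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in Markov decision processes (MDPs) whose rewards and transition probabilities change over time, and we measure change by its effect on the \textit{values of policies}. For communicating MDPs in which this global variation is at most $G$ and the usual local variation of the parameters is at most $V\ge G$, we show that the minimax regret after $T$ steps is of order $G^{1/3}T^{2/3}+\sqrt{(1+V)T}$. For episodic MDPs the local variation drops out: an efficient algorithm that is told nothing about the changes has regret of order $G^{1/3}T^{2/3}+\sqrt T$, even if the transition probabilities differ in every episode. Both statements hold up to logarithms and factors polynomial in the size and diameter of the MDP.
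\end{abstract}

\section{INTRODUCTION}
When a Markov decision process (MDP) changes over time, the regret of a learner depends on how much it changes. In a bandit problem one adds up, over all steps, the largest change in the mean reward of an arm. For MDPs this quantity has two generalizations. The \textit{local} variation adds up the changes of the individual rewards and transition probabilities. The \textit{global} variation adds up the changes in what policies earn.

The second can be far smaller than the first. As an illustration, think of an online shop. Part of a payment may move from the time of ordering to the time of delivery. Customers may be routed through different intermediate pages, or fewer of them may reach a page while each of them spends more there. Such changes can be large locally and yet leave the revenue of every sales policy where it was.

\citet{oga}, who gave the first variational regret bounds for MDPs, consider both kinds of variation. They work with the local one, pointing out that the average rewards of policies are not directly accessible to the learner. The obstacle is a real one. Treating policies as bandit arms is exponentially expensive, while algorithms that explore efficiently rely on local estimates, and these can be misleading even when the global variation is zero (see Section~\ref{sec:disc}). We show that regret bounds in terms of the global variation are possible nevertheless, and we determine what remains to be paid for local changes.

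\subsection{MAIN CONTRIBUTION}
Consider communicating MDPs with $S$ states, $A$ actions and diameter $D$, and let $G$ and $V$ bound the global and the local variation (defined in Section~\ref{sec:var}). We give an algorithm with expected regret
\[
 \mathrm{poly}(D,S,A)\cdot\Ot\big(G^{1/3}T^{2/3}+\sqrt{(1+V)T}\big),
\]
and we prove that both terms are necessary. Earlier variational bounds are at best of order $V^{1/3}T^{2/3}+\sqrt T$. Our rate is never worse, and for $V=1$ and $G\le T^{-1/2}$ it is $\sqrt T$ in place of $T^{2/3}$. The lower bound of $\sqrt{VT}$ holds even if no stationary policy ever changes its average reward.

For episodic MDPs that change between episodes, we give a polynomial-time algorithm with regret
\[
 \Ot\big(S^3A\,\min\{G^{1/3}T^{2/3}+\sqrt T,\ \sqrt{LT}\}\big),
\]
where $L-1$ counts the episodes after which the value of some policy changes. It needs neither $G$ nor $L$, and the local variation may be linear in $T$. Hence the optimal rates for bandits hold with the $A^S$ policies in the role of arms, at a polynomial price. We know of no earlier bound in terms of the global variation that is polynomial in the size of the MDP, in either setting.

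\subsection{RELATED WORK}
\citet{besbes} show that the minimax regret for bandits with variation $V$ is of order $V^{1/3}T^{2/3}$. \citet{oga} obtain $\Ot(DS\sqrt A\,V^{1/3}T^{2/3})$ for communicating MDPs by restarting a variant of UCRL2 \citep{jaksch}, given the local variation of each phase. \citet{cheung} dispense with this information at a worse rate. \citet{mao} prove lower bounds and nearly matching episodic upper bounds. All these results for MDPs use the local variation.

\citet{weiluo} give a reduction, MASTER, which attains the optimal rates without knowledge of the amount of change. They name the largest change in the value of a policy as the natural measure of drift, but in their results for MDPs they replace it by a multiple of the local variation. We use their reduction in the last step of our episodic result.

For arbitrarily changing transitions, the regret against the best fixed policy is exponential in the episode length \citep{tian}, and \citet{jin} bound it in terms of the total local deviation from a fixed kernel. \citet{zhuo} show that exponential regret is unavoidable even in a fixed MDP when only the return of each episode is observed. So a learner has to use the observed states, although a bound on the global variation says nothing directly about them.

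Our first algorithm reduces the problem to a linear bandit whose misspecification is proportional to the suboptimality gap. That model is due to \citet{liu23}. Phased elimination \citep{lsw} was analyzed in it by \citet{liu24}. Our second algorithm builds on policy search by dynamic programming \citep{psdp} and on its use for constructing policy covers \citep{homer}.

\section{SETTING}
An MDP $M=(\bar r,p)$ has $S$ states, $A\ge2$ actions, random rewards in $[0,1]$ with means $\bar r(s,a)$, and transition probabilities $p(s'|s,a)$. It has diameter at most $D$ if each state can be reached from each other state in at most $D$ expected steps. Stationary policies $\pi$ may randomize. We write $\bar r_\pi$, $p_\pi$ and $\rho(M,\pi)$ for the reward vector, transition matrix and average reward of $\pi$. A \textit{bias function} of $\pi$ is a solution $h$ of $\bar r_\pi+p_\pi h-h=\rho(M,\pi)\mathbf 1$, and its span is $\spn(h)=\max h-\min h$.

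We use the following standard facts about an MDP of diameter at most $D$ \citep{puterman,jaksch}. Let $\rho^*(M)$ be the optimal average reward. There is a function $h^*$ with $\spn(h^*)\le D$ such that
\begin{equation}\label{eq:opt}
 \Delta(s,a):=\rho^*(M)+h^*(s)-\bar r(s,a)-\textstyle\sum_{s'}p(s'|s,a)h^*(s')\ \ge\ 0,
\end{equation}
with equality for some action in each state. An \textit{occupancy measure} is a distribution $x$ on state-action pairs with $\sum_a x(s',a)=\sum_{s,a}x(s,a)p(s'|s,a)$ for all $s'$. Each pair has mass at least $1/(D+1)$ under some occupancy measure. Call a policy or an occupancy measure \textit{positive} if all its entries are. The positive occupancy measures $x$ are the stationary distributions of the positive policies $\pi_x(a|s)\propto x(s,a)$.

The learner starts in $s_1$ and acts at step $t$ in the MDP $M_t=(\bar r_t,p_t)$, receiving the reward $r_t$. The sequence $M_1,\dots,M_T$ is fixed in advance, and each $M_t$ has diameter at most $D\ge1$. As in \citet{oga}, the regret is $R_T=v_T^*(s_1)-\sum_{t\le T}r_t$, where $v_T^*(s_1)$ is the largest expected total reward of a time-dependent policy that knows the sequence.

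\subsection{DEFINITION OF VARIATION}\label{sec:var}
The local variations are
\[
 V_T^r=\sum_{t<T}\max_{s,a}|\bar r_{t+1}(s,a)-\bar r_t(s,a)|,\qquad
 V_T^p=\sum_{t<T}\max_{s,a}\|p_{t+1}(\cdot|s,a)-p_t(\cdot|s,a)\|_1 .
\]
We write $\|M-M'\|$ for the sum of the two corresponding maxima, so that $V_T^r+V_T^p=\sum_{t<T}\|M_{t+1}-M_t\|$.

Fix an integer $\Lambda\ge300D^3SA$. Suppose first that in every $M_t$ every stationary policy has a bias function of span at most $\Lambda$. This holds, for example, if some state is always reached within $\Lambda$ expected steps. Then the \textit{global variation} is the bandit variation with policies as arms,
\begin{equation}\label{eq:plain}
 G_T=\sum_{t<T}\sup_\pi\big|\rho(M_{t+1},\pi)-\rho(M_t,\pi)\big| .
\end{equation}
A general communicating MDP can have policies that mix arbitrarily slowly. Their average rewards cannot be observed in bounded time and are not even continuous in $p$. To cover such MDPs as well, we use the classical lower and upper bounds on $\rho(M,\pi)$,
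\[
 \rho^-(M,\pi)=\max_{\spn(h)\le\Lambda}\min_s\,(\bar r_\pi+p_\pi h-h)(s),\qquad
 \rho^+(M,\pi)=\min_{\spn(h)\le\Lambda}\max_s\,(\bar r_\pi+p_\pi h-h)(s),
\]
and define in general
\[
 G_T:=\sum_{t<T}\sup_\pi\max_{\pm}\big|\rho^\pm(M_{t+1},\pi)-\rho^\pm(M_t,\pi)\big| .
\]
If $\pi$ has a bias function of span at most $\Lambda$, then $\rho^-=\rho=\rho^+$, so this extends \eqref{eq:plain}. Variations within an interval of steps are defined in the same way.

The global quantity introduced by \citet{oga} is $V_T^*=\sum_{t<T}|\rho^*(M_{t+1})-\rho^*(M_t)|$. By itself it cannot bound the regret, since it vanishes for two arms with means $0$ and $1$ that are shuffled at each step. Our measure lies between $V_T^*$ and the local variation.

\begin{theorem}\label{thm:compare}
$V_T^*\le G_T\le V_T^r+\Lambda V_T^p$.
\end{theorem}
This is proved in Section~\ref{sec:pert}.

\subsection{EPISODIC MDPS}
In the episodic setting the states are numbered $1,\dots,S$. An episode starts in state $1$, and each transition leads to a state with a larger number or ends the episode. Rewards are nonnegative, and their sum from any state on is at most $1$. An MDP with horizon $H$ takes this form once the step is made part of the state and rewards are divided by $H$. Policies are deterministic maps from states to actions.

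Episode $t$ is played in $M_t$, where again the sequence is fixed in advance, and the learner observes its states and rewards. Let $r_t$ be the total reward of the episode, let $f_t(\pi)$ be its mean under $\pi$, and let $f_t^*=\max_\pi f_t(\pi)$. Here we set
\[
 R_T=\sum_{t\le T}(f_t^*-r_t),\qquad G_T=\sum_{t<T}\max_\pi|f_{t+1}(\pi)-f_t(\pi)|,\qquad L=1+\#\{t<T: f_{t+1}\ne f_t\}.
\]

\section{ALGORITHMS}
\subsection{COMMUNICATING MDPS}\label{sec:alg1}
Estimating transition probabilities to accuracy $\gamma$ takes about $\gamma^{-2}$ samples. But about $\gamma^{-1}$ samples suffice if a small relative error is allowed in addition. Algorithm~\ref{alg:phase} starts with such a rough \textit{snapshot}. The snapshot is used only to relate policies to each other. Their values are estimated by playing them, so that the estimates stay useful as long as the global variation is small.

Let $C$ be a sufficiently large absolute integer constant, and set
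\[
 d=SA,\qquad \iota=\lceil10\log(\Lambda T)\rceil,\qquad P=C\Lambda^2d^4\iota^2,\qquad \gamma_k=2^{-k}.
\]
A \textit{spanner} of a polytope $\sX\subset\mathbb R^d$ is a set of at most $d$ linearly independent points $x_i\in\sX$ such that each $x\in\sX$ equals $\sum_i b_i(x)x_i$ with $|b_i(x)|\le2$. One can be found by solving polynomially many linear programs \citep{ak}.

\begin{algorithm}[ht]
\caption{One phase with top level $K$}\label{alg:phase}
\begin{algorithmic}[1]
\STATE \textbf{Snapshot} ($P2^K$ steps): For each pair $(s,a)$ make $Cd^3\iota2^K$ fresh runs of UCRL2, each with $\Lambda^2\iota$ steps and confidence parameter $1/4$, using the indicator of $(s,a)$ as reward.
\STATE Let $\hat p(\cdot|s,a)$ be the empirical distribution of the first $m=C\Lambda S^2d^2\iota2^K$ transitions from $(s,a)$. If some pair has fewer samples or $\hat p$ is not communicating, act arbitrarily for the rest of the phase.
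\STATE Let $\sX_0$ be the set of occupancy measures of $\hat p$, and let $x_0\in\sX_0$ maximize the smallest entry.
\FOR{round $k=0,\dots,K$ ($P4^k$ steps)}
\STATE Compute a spanner $x_1,x_2,\dots$ of $\sX_k$ and set $y_i=(1-\gamma_k/2)x_i+(\gamma_k/2)x_0$ and $\pi_k=\pi_{y_1}$.
\STATE Play each $\pi_{y_i}$ for $P4^k/d$ steps and record its mean reward $\hat\rho_{k,i}$. Fill up the round with $\pi_k$.
\STATE Set $F(x)=\sum_ib_i(x)\hat\rho_{k,i}$ and $\sX_{k+1}=\{x\in\sX_k: F(x)\ge\max_{\sX_k}F-\gamma_k/4\}$.
\ENDFOR
\STATE Play $\pi_K$ for the rest of the phase.
\STATE \textbf{Alarms} (checked throughout): Let $N=5P4^K$, and let $X_n$ be the reward of the first $n$ steps of the phase. After any step $n$ later than round $k$, level $k$ raises an alarm if $n\hat\rho_{k,1}-X_n>20N\gamma_k$. From the first alarm on, stop the rounds and play $\pi_k$ for the smallest $k$ that has raised an alarm so far.
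\end{algorithmic}
\end{algorithm}

Phases start at random times, so that local changes cannot be aimed at the snapshots. Given bounds $G\ge G_T$ and $V\ge V_T^r+V_T^p$, the \textit{restart scheme} takes the largest integer $K\ge0$ with
\begin{equation}\label{eq:K}
 dPG\,8^K\le T\qquad\text{and}\qquad \Lambda^2\iota P(1+V)\,4^K\le T,
\end{equation}
or $K=0$ if there is none. It divides time into consecutive windows $i=0,1,\dots$ of length $P4^{K_i}$, where $K_i=\min\{i,K\}$. Phase $i$ has top level $K_i$. It starts at an independent, uniformly random step of window $i$ and lasts until the next phase starts, which is at most $5P4^{K_i}$ steps. Before the first phase the actions are arbitrary.

\subsection{EPISODIC MDPS}\label{sec:alg2}
When the MDP changes in every episode, no snapshot is possible. We shall see, however, that for a state whose action matters, the \textit{ratio} of the probabilities with which two policies visit it is nearly constant in time. The learner does not know which states matter, and observations about the others are unreliable. Algorithm~\ref{alg:stage} therefore departs from its current policy $\pi$ only on clear evidence. For each state $s$ it looks for a policy $\mu_s$ that visits $s$ at a low regret per visit. It then uses these policies to improve $\pi$.

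We write $\mu|_s\sigma$ for the policy that follows $\mu$ in the states below $s$ and $\sigma$ in the others, and $\mu[s\to a]$ for $\mu$ with its action in $s$ replaced by $a$. For a horizon of $n$ episodes, a confidence parameter $\delta$ and an accuracy $\gamma$, the episodic algorithm uses
\[
 \iota=\lceil10\log(SAn/\delta)\rceil,\qquad \xi=\frac{2^{-14}}{S},\qquad \zeta=\frac1{64S},\qquad \theta=\frac{\zeta\gamma}{32SA}.
\]
It makes two kinds of query about a policy $\mu$, each with fresh episodes. The number $U$, the state $s$ and the mixture of policies $\nu$ are set by the algorithm.
\begin{itemize}
\item $\hat c(\mu)$: Play $\mu$ until, after $j$ episodes, $U$ minus the mean return is at least $(4/\xi)\sqrt{\iota/j}$. Return this difference.
\item $\hat R(\mu)$: In each of $\lceil64\iota/(\xi^2\theta)\rceil$ episodes toss a fair coin to play either $\mu$ or a policy drawn from $\nu$. Let $X$ and $Y$ count the episodes of the two kinds that visit $s$. Return $X/\max\{Y,1\}$.
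\end{itemize}

\begin{algorithm}[ht]
\caption{One stage with current policy $\pi$ and accuracy $\gamma$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE Play $\pi$ for $\lceil4\iota/\gamma^2\rceil$ episodes, and let $U$ be the mean return plus $3\gamma$. Set $\mu_1=\pi$.
\FOR{$s=2,\dots,S$}
\STATE Let $\nu$ be the uniform mixture of the policies $\mu_x[x\to a]$ over all $x<s$ and all $a$.
\STATE For each power of two $\lambda\in[\gamma/(8SA),\,8/\zeta]$ run \textsc{Sweep}$(s,\hat c-\lambda\hat R)$.
\STATE Among the policies queried in these sweeps, let $\mu_s$ be one with the largest $\hat R/\hat c$.
\ENDFOR
\STATE \textbf{Output} \textsc{Sweep}$(S+1,\hat c)$.
\item[]
\STATE \textsc{Sweep}$(s,\hat J)$: Set $\sigma=\pi$.
\FOR{$x=s-1,\dots,1$}
\STATE For each action $a$ query $\hat J_a=\hat J\big((\mu_x|_x\sigma)[x\to a]\big)$.
\STATE If $\min_a\hat J_a<(1-8\xi)\hat J_{\pi(x)}$, set $\sigma(x)$ to a minimizing action.
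\ENDFOR
\STATE \textbf{Return} $\sigma$.
\end{algorithmic}
\end{algorithm}

The \textit{$n$-episode algorithm} starts with any policy. It runs stages with $\gamma=1,\frac12,\frac14,\dots$ as long as $\gamma\ge\gamma_{\min}:=2^{30}S^3A\iota/\sqrt n$, passing each output to the next stage, and then keeps playing its last policy. It stops after $n$ episodes. The full algorithm runs it for $n=1,2,4,\dots$ as the base algorithm of MASTER, as specified in Section~\ref{sec:master}.

\section{MAIN RESULTS}
\begin{theorem}\label{thm:main}
For communicating MDPs with $G_T\le G$ and $V_T^r+V_T^p\le V$, the restart scheme of Section~\ref{sec:alg1} satisfies
\[
 \bE[R_T]=O\Big((\Lambda SA)^2\log^{3/2}(\Lambda T)\,\big(G^{1/3}T^{2/3}+\sqrt{(1+V)T}\big)\Big).
\]
\end{theorem}

By Theorem~\ref{thm:compare} one may always take $G=\Lambda V$. Since $\sqrt{VT}\le V^{1/3}T^{2/3}$ for $V\le T$, this recovers the known rate. The dependence on $G$, $V$ and $T$ cannot be improved.

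\begin{theorem}\label{thm:lower}
Let $S=5$, $A=2$, $D=10$, let $T$ exceed an absolute constant, and let $0\le G\le V\le T$. For every algorithm there is a sequence of MDPs with $G_T\le G$ and $V_T^r+V_T^p\le V$ on which
\[
 \bE[R_T]=\Omega\big(G^{1/3}T^{2/3}+\sqrt{(1+V)T}\big).
\]
In these MDPs all stationary policies have bias span at most $8$, so that $G_T$ is given by \eqref{eq:plain}.
\end{theorem}

The term $\sqrt{VT}$ arises because an action taken before a change has consequences after it. This cannot happen if changes occur only between episodes.

\begin{theorem}\label{thm:epi}
For episodic MDPs, the algorithm of Section~\ref{sec:alg2} runs in polynomial time, uses only $S$, $A$, $T$ and $\delta$, and satisfies with probability $1-\delta$
\[
 R_T=\Ot\Big(S^3A\,\min\big\{G_T^{1/3}T^{2/3}+\sqrt T,\ \sqrt{LT}\big\}\Big),
\]
where $\Ot$ hides powers of $\log(SAT/\delta)$.
\end{theorem}
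Both of these rates are already optimal for bandits.

\section{ANALYSIS}
Besides the Azuma-Hoeffding inequality we need a multiplicative bound. Let $X_1,\dots,X_n$ be adapted $\{0,1\}$-valued variables with conditional means $p_i$, and let $0<\lambda\le1$. Then with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:chernoff}
 \Big|\sum_i(X_i-p_i)\Big|\le\lambda\sum_ip_i+\iota/\lambda .
\end{equation}
This follows from Markov's inequality, as $\exp(\pm\lambda\sum_i(X_i-p_i)-\lambda^2\sum_ip_i)$ are supermartingales.

Sections~\ref{sec:pert}--\ref{sec:lower} treat communicating MDPs. Sections~\ref{sec:rigid}--\ref{sec:master} treat episodic MDPs and can be read independently.

\subsection{PERTURBATION BOUNDS}\label{sec:pert}
\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Let $\spn(h)\le\Lambda$. Replacing $M$ by $M'$ changes each entry of $\bar r_\pi+p_\pi h-h$ by at most $\max|\bar r-\bar r'|+\Lambda\max\|p-p'\|_1$. The same bound follows for $\rho^\pm$. This gives the second inequality and also
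\begin{equation}\label{eq:lip}
 |\rho^\pm(M,\pi)-\rho^\pm(M',\pi)|\le\Lambda\|M-M'\| .
\end{equation}
If $M$ has diameter at most $\Lambda$, then \eqref{eq:opt} shows that $\rho^*(M)=\max_\pi\rho^-(M,\pi)$. This gives the first inequality.
\end{proof}

The next lemma shows that the value of a policy can be measured while the MDP drifts.

\begin{lemma}\label{lem:drift}
Let $I$ be an interval of $n$ steps with local variation $v$, and let $E=6\Lambda\sqrt{n(v+\iota)}$.

(a) The expected reward of any policy on $I$, from any state, is at most $n\max_{t\in I}\rho^*(M_t)+E$.

(b) If a stationary policy $\pi$ is chosen at the start of $I$ and played on $I$, then with probability at least $1-2e^{-\iota}$,
\[
 n\min_{t\in I}\rho^-(M_t,\pi)-E\ \le\ \sum_{t\in I}r_t\ \le\ n\max_{t\in I}\rho^+(M_t,\pi)+E .
\]
\end{lemma}
\begin{proof}
Cut $I$ greedily into at most $1+\sqrt{vn}$ pieces, each with local variation at most $\sqrt{v/n}$. On a piece that starts at step $\tau$, let $h$ attain $\rho^-(M_\tau,\pi)$. There the conditional mean of $r_t+h(s_{t+1})-h(s_t)$ is at least $\rho^-(M_\tau,\pi)-\Lambda\sqrt{v/n}$. The $h$-terms telescope to at most $\Lambda$ per piece, and the deviations from the conditional means are bounded by $2\Lambda$. By Azuma-Hoeffding the lower bound in (b) holds with error
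\[
 \Lambda(1+2\sqrt{vn})+2\Lambda\sqrt{2n\iota}\le E .
\]
The upper bound is symmetric. For (a), use the function $h^*$ of $M_\tau$ on each piece and take expectations.
\end{proof}

We also need that a policy has small bias if it explores at a rate comparable to its suboptimality.

\begin{lemma}\label{lem:bias}
Let $M$ have diameter at most $D'$. Let $\pi$ be a positive policy with occupancy measure $x$, and let $\varepsilon=\rho^*(M)-\rho(M,\pi)$. Then $\varepsilon=\langle x,\Delta\rangle$, and $\pi$ has a bias function of span at most $D'+2D'^2\varepsilon/\min_{s,a}x(s,a)$.
\end{lemma}
\begin{proof}
Averaging \eqref{eq:opt} under $x$ gives the first claim. Put $\Delta_\pi(s)=\sum_a\pi(a|s)\Delta(s,a)$. As $p_\pi$ is irreducible, there is a $\phi$ with $\phi-p_\pi\phi=\Delta_\pi-\varepsilon\mathbf1$ and $\min\phi=0$. Then $h^*-\phi$ is a bias function of $\pi$. By stationarity of $x$ and because $\Delta\ge0$,
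\[
 \sum_{s,a,s'}x(s,a)p(s'|s,a)\big(\phi(s')-\phi(s)\big)^2=2\sum_{s,a}x(s,a)\phi(s)\big(\Delta_\pi(s)-\varepsilon\big)\le2\varepsilon\spn(\phi).
\]
By Jensen's inequality, no action increases $\phi$ in expectation by more than $(2\varepsilon\spn(\phi)/\min x)^{1/2}$. A maximizer of $\phi$ can be reached from a minimizer in at most $D'$ expected steps. Hence $\spn(\phi)\le D'(2\varepsilon\spn(\phi)/\min x)^{1/2}$, that is, $\spn(\phi)\le2D'^2\varepsilon/\min x$.
\end{proof}

\subsection{THE SNAPSHOT}
Consider a phase with top level $K$ that starts at step $\tau$ and completes its snapshot. Let $v_*$ be the local variation during the snapshot, and put $\kappa=1/(200d)$.

\begin{lemma}\label{lem:snap}
Let $v_*\le1/(128\Lambda^2\iota)$. With probability at least $1-3Sde^{-\iota}$, each pair is sampled at least $m$ times, $\hat p$ is communicating, and there is an MDP $\Mt=(\bar r_\tau,\tilde p)$ with the following properties.

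(i) $\Lambda\|\Mt-M_\tau\|\le\Lambda v_*+\gamma_K/(128d)$.

(ii) $\Mt$ has diameter at most $2D$.

(iii) For each positive $x\in\sX_0$, the occupancy measure $\tilde x$ of $\pi_x$ in $\Mt$ satisfies $|\tilde x-x|\le\kappa x$ entrywise.
\end{lemma}
\begin{proof}
In a fixed MDP of diameter $D$, the regret of UCRL2 after $n>1$ steps from any state is at most $34DS\sqrt{An\log(4n)}$ with probability $3/4$ \citep[Theorem~2]{jaksch}. For $n=\Lambda^2\iota$ this is at most $n/(4D)$. The optimal average of the indicator reward is at least $1/(2D)$. So a run in $M_\tau$ visits its pair at least $n/(4D)$ times with probability $3/4$.

The actual run can be coupled with a run in $M_\tau$ so that they differ with probability at most $nv_*\le1/4$. Each run therefore succeeds with conditional probability at least $1/2$. With probability $1-e^{-\iota}$ a quarter of the runs for a given pair succeed. This yields at least $Cd^3\iota2^K\cdot\Lambda^2\iota/(16D)\ge m$ samples.

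Fix a pair and drop it from the notation. Let $\bar p$ be the average of the distributions $p_t$ over its first $m$ visits, so that $\|\bar p-p_\tau\|_1\le v_*$. Let $\lambda=\kappa/(20S)$ and $b=\iota/(\lambda m)$. By \eqref{eq:chernoff}, with probability $1-2Se^{-\iota}$ we have entrywise $|\hat p-\bar p|\le\lambda\bar p+b$, and hence $|\hat p-\bar p|\le2\lambda\hat p+2b$.

Clip each entry of $\bar p$ to the interval $[(1-2\lambda)\hat p,(1+2\lambda)\hat p]$, and normalize the result to obtain $\tilde p$. Each of the two operations moves the vector by at most $2Sb$ in the $1$-norm. For large $C$ we have $4\Lambda Sb\le\gamma_K/(128d)$, which proves (i).

In particular $\|\Mt-M_\tau\|\le1/D$. Let $h(s)\in[0,D]$ be the minimal expected time to reach a given target from $s$ in $M_\tau$. Outside the target, the minimizing policy decreases $h$ by $1$ per step in expectation in $M_\tau$, and therefore by at least $1/2$ in $\Mt$. This proves (ii).

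Finally, $e^{-5\lambda}\hat p\le\tilde p\le e^{5\lambda}\hat p$, so $\hat p$ is communicating too. By the Markov chain tree theorem, the stationary probability of a state is proportional to a sum of products of $S-1$ transition probabilities. The stationary distributions of a positive policy under $\hat p$ and $\tilde p$ thus agree up to a factor $e^{10S\lambda}=e^{\kappa/2}$ (cf.\ \citealp{ocinneide}). This proves (iii).
\end{proof}

\subsection{REGRET IN A SINGLE PHASE}
Condition on the first and last step of a phase. Let $v$ and $g$ be its local and global variation, and let $v_k$ be the local variation within those of its steps that are scheduled for round $k$. Set
\[
 \Gamma=\gamma_K(1+v)+64dg+128\Lambda^2\iota\,v_*+\sum_{k=0}^K\gamma_kv_k .
\]

\begin{lemma}\label{lem:phase}
The expected reward in the phase falls short of that of any policy, started in any state, by at most $65N\Gamma$.
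\end{lemma}
\begin{proof}
The claim is trivial if $\Gamma>1$ or the phase ends during the snapshot. Otherwise let $k_0\le K$ be the largest integer with $\gamma_{k_0}\ge\Gamma$, so that $\gamma_{k_0}<2\Gamma$. We assume the conclusion of Lemma~\ref{lem:snap}, and that of Lemma~\ref{lem:drift}(b) for each interval on which a single stationary policy is played. This fails with probability at most $(2T^2+3Sd)e^{-\iota}\le1/T$, which costs at most $1\le N\Gamma$. For $k\le k_0$ the definition of $\Gamma$ gives
\begin{equation}\label{eq:sound}
 g\le\frac{\gamma_k}{64d},\qquad \Lambda\|\Mt-M_\tau\|\le\frac{\gamma_k}{64d},\qquad v_k\le1,\qquad 6\Lambda\sqrt{N(v+\iota)}\le N\gamma_k .
\end{equation}

\textit{Linearization.} Let $\rhot=\rho^*(\Mt)$, let $\Delta$ be given by \eqref{eq:opt} for $\Mt$, and put $\ell(x)=\langle x,\Delta\rangle$. Since $\Delta\ge0$, Lemmas~\ref{lem:bias} and~\ref{lem:snap}(iii) show that
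\begin{equation}\label{eq:lin}
 \big|\rhot-\rho(\Mt,\pi_x)-\ell(x)\big|\le\kappa\,\ell(x)\qquad\text{for all positive }x\in\sX_0 .
\end{equation}
The positive points are dense in $\sX_0$, so $0\le\ell\le2$ on $\sX_0$. Also, $\ell$ has a zero $x^*\in\sX_0$: take a stationary distribution under $\hat p$ of a policy that uses only actions with $\Delta=0$.

In $\Mt$ each pair has mass at least $1/(3D)$ under some occupancy measure. Averaging these measures and applying Lemma~\ref{lem:snap}(iii) shows that $\min x_0\ge1/(4Dd)$.

\textit{Elimination.} We show by induction on $k\le k_0$ that $x^*\in\sX_k$ and $\ell\le2\gamma_k$ on $\sX_k$, as far as these sets are computed. This is true for $k=0$. If it holds for $k$, then $\ell(y_i)\le3\gamma_k$. So $\pi_{y_i}$ has suboptimality at most $4\gamma_k$ in $\Mt$, and its occupancy measure in $\Mt$ has entries at least $\gamma_k/(9Dd)$. By Lemma~\ref{lem:bias} its bias span in $\Mt$ is at most $2D+288D^3d\le\Lambda$. Hence $\rho^\pm(\Mt,\pi_{y_i})=\rho(\Mt,\pi_{y_i})$. Now \eqref{eq:lip}, \eqref{eq:sound} and \eqref{eq:lin} give, for \textit{every} step $t$ of the phase,
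\begin{equation}\label{eq:valid}
 \big|\rho^\pm(M_t,\pi_{y_i})-(\rhot-\ell(y_i))\big|\le g+\Lambda\|\Mt-M_\tau\|+3\kappa\gamma_k\le\frac{3\gamma_k}{64d}.
\end{equation}
As $v_k\le1$ and $C$ is large, Lemma~\ref{lem:drift}(b) yields $|\hat\rho_{k,i}-(\rhot-\ell(y_i))|\le\gamma_k/(16d)$. All points of $\sX_k$ are probability vectors, so $\sum_ib_i(x)=1$. Therefore
\[
 \big|F(x)-\big(\rhot-(1-\gamma_k/2)\ell(x)-(\gamma_k/2)\ell(x_0)\big)\big|\le\gamma_k/8\qquad\text{on }\sX_k .
\]
It follows that $x^*\in\sX_{k+1}$, and that $(1-\gamma_k/2)\ell\le\gamma_k/2$ on $\sX_{k+1}$. The latter gives $\ell\le2\gamma_{k+1}$ and completes the induction. We have also shown that for $k\le k_0$ we have $|\hat\rho_{k,1}-\rhot|\le4\gamma_k$, and that all policies of round $k$ satisfy $\rho^-(M_t,\cdot)\ge\rhot-4\gamma_k$ throughout the phase.

\textit{Alarms.} Rounds after $k_0$ may go wrong. We show by induction on $n$ that nevertheless
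\[
 B_n:=n\rhot-X_n\le30N\gamma_{k_0}.
\]
An alarm of a level $k<k_0$ at step $n'$ requires $B_{n'}>16N\gamma_k\ge32N\gamma_{k_0}$. By the induction hypothesis there is no such alarm before step $n$. If $n$ is not later than round $k_0$, then Lemma~\ref{lem:drift}(b) gives
\[
 B_n\le P2^K+\sum_{k\le k_0}5\gamma_kP4^k\le11P2^K\le3N\gamma_{k_0}.
\]
After round $k_0$ we have $B_n\le24N\gamma_{k_0}$ as long as level $k_0$ raises no alarm. The step of its first alarm adds at most $1$. From then on $\pi_{k_0}$ is played, which adds at most $5N\gamma_{k_0}$ by Lemma~\ref{lem:drift}(b) and \eqref{eq:sound}. This proves the bound on $B_n$.

Finally, $\rho^*=\max_\pi\rho^-$ holds for $\Mt$ and each $M_t$, so $\rho^*(M_t)\le\rhot+\gamma_{k_0}$ in the phase. By Lemma~\ref{lem:drift}(a) and \eqref{eq:sound}, no policy expects more than $n\rhot+2N\gamma_{k_0}$ in a phase of $n$ steps. The shortfall is thus at most $32N\gamma_{k_0}\le64N\Gamma$.
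\end{proof}

\subsection{PROOF OF THEOREM \ref{thm:main}}
Let $\bar v_i$ be the local variation in the windows $i$ and $i+1$, so that $\sum_i\bar v_i\le2V$. The start of phase $i$ is uniform over $P4^{K_i}$ steps. A given step therefore falls into its snapshot with probability at most $2^{-K_i}$, and among the steps scheduled for round $k$ with probability at most $4^{k-K_i}$. So in phase $i$ we have
\[
 v\le\bar v_i,\qquad \bE[v_*]\le2^{-K_i}\bar v_i,\qquad \bE[v_k]\le4^{k-K_i}\bar v_i .
\]
Writing $g_i$ for the global variation of the phase, the bound of Lemma~\ref{lem:phase} has expectation
\[
 O\big(P2^{K_i}+dP4^K\,\bE[g_i]+\Lambda^2\iota P2^K\bar v_i\big).
\]
We have $\sum_ig_i\le G$, and $\sum_iP2^{K_i}\le2P2^K+T2^{-K}$ over the windows that begin by step $T$. At most $P$ steps precede the first phase. Hence
\[
 \bE[R_T]=O\big(T2^{-K}+dP4^KG+\Lambda^2\iota P2^K(1+V)\big).
\]
If $K$ satisfies \eqref{eq:K}, this is $O(T2^{-K})$. By maximality of $K$ it is then
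\[
 O\Big((dPG)^{1/3}T^{2/3}+\sqrt{\Lambda^2\iota P(1+V)T}\Big).
\]
If no $K\ge0$ satisfies \eqref{eq:K}, the expression in parentheses exceeds $T$ and the bound is trivial. Inserting the value of $P$ finishes the proof. \qed

\subsection{PROOF OF THEOREM \ref{thm:lower}}\label{sec:lower}
It is enough to prove the bounds $G^{1/3}T^{2/3}+\sqrt T$ and $\sqrt{VT}$ separately, the second for $V\ge1$.

The first uses the construction of \citet{besbes}. Let all transitions be uniform and let rewards depend only on the action. Divide time into blocks of length $n=\min\{T,\lceil(T/G)^{2/3}\rceil\}$. In each block an independently chosen action has Bernoulli rewards with mean $\frac12+\frac1{8\sqrt n}$, and the other has mean $\frac12$. Both variations are at most $G$. By the standard bandit lower bound \citep{exp3}, each complete block contributes regret $\Omega(\sqrt n)$.

\textit{Four MDPs with the same average rewards.} Let $b$ be the smallest multiple of $4$ with $b\ge\sqrt{2T/V}$, and let $\varepsilon=1/b$. There is an initial state $z$ with reward $0$, and there are two pairs of states with reward $1$. In $z$, action $j$ leads to pair $j$ with probability $3/4$ and to the other pair otherwise. The state within the pair is uniform.

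In each pair one state is \textit{upper} and the other is \textit{lower}. With probability $\varepsilon$, whatever the action, a forced move takes the upper state to the lower one and the lower state to $z$. Without a forced move, action $1$ stays and action $2$ leads to $z$. The choice of the two upper states gives four MDPs. In each of them $z$ can be reached in two steps, and any state follows $z$ with probability $3/8$ under a suitable action. So the diameter is at most $2+3\cdot\frac83=10$.

Fix a stationary policy, and let $q,q'$ be the probabilities of leaving the two states of a pair in one step. They do not depend on which state is upper. The expected duration of a visit to the pair is
\[
 \frac12\Big(\frac1q+\frac1{q'}+\frac{\varepsilon}{qq'}\Big)
\]
in both cases. Hence the mean return time $\tau$ of $z$ and the average reward $1-1/\tau$ are the same in all four MDPs. If $\tau(s)$ is the expected time to reach $z$ from $s$, with $\tau(z)=0$, then $\tau(\cdot)/\tau$ is a bias function. Its span is at most $8$, as each $s\ne z$ follows $z$ with probability at least $1/8$.

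Divide time into blocks of length $b$. After each block, pick one of the pairs uniformly at random and exchange its upper and lower state. Then $G_T=V_T^r=0$ and $V_T^p\le2\varepsilon T/b\le V$.

\textit{The learner.} Reveal the current MDP to the learner. Its minimal expected number $W_t$ of visits to $z$ in the steps $t,\dots,T$ depends only on whether it is in $z$, in an upper state or in a lower state. Put
\[
 Y_t=W_t(z)-\tfrac12\big(W_t(\mathrm{up})+W_t(\mathrm{low})\big),\qquad Z_t=W_t(\mathrm{low})-W_t(\mathrm{up}).
\]
After a block the learner's pair is exchanged with probability $1/2$. Accordingly let $Z'_{t+1}=0$ if $t$ ends a block, and $Z'_{t+1}=Z_{t+1}$ otherwise. If $Y_{t+1}\ge Z'_{t+1}/2\ge0$, then staying is optimal at step $t$, and
\[
 Y_t=1-\tfrac\varepsilon2\big(Y_{t+1}+\tfrac12Z'_{t+1}\big),\qquad Z_t=\big(1-\tfrac{3\varepsilon}2\big)Z'_{t+1}+\varepsilon Y_{t+1}.
\]
Backward induction from $Y_{T+1}=Z_{T+1}=0$ gives $\frac56\le Y_t\le1$ and $0\le Z_t\le\frac23$ for $t\le T$, so staying is always optimal. At the first step of a complete block, $Z_t\ge\frac56(b-1)\varepsilon(1-\frac{3\varepsilon}2)^b\ge\frac1{11}$.

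\textit{An informed policy.} Consider the policy that always stays and, in $z$, chooses the pair that will be exchanged at the end of the current block. Consider the number of its visits to $z$ before step $t$, plus $W_t$ at its state. This sum has constant expectation, except for the effect of the exchanges.

Let $t<T$ end a block. If the policy entered its current pair before this block, the pair is exchanged with probability $1/2$, as assumed in $W$. Otherwise it is exchanged with probability $3/4$, independently of the position in the pair. This lowers the expectation by $Z_{t+1}/4$ in the lower state and raises it by $Z_{t+1}/4$ in the upper state.

Suppose the policy is in $z$ at step $t-j$. It is in the upper state just before the exchange, without having returned to $z$, with probability $\frac12(1-\varepsilon)^j$. For the lower state this probability is larger by $\frac12j\varepsilon(1-\varepsilon)^{j-1}$. So the expected number of visits saved at this exchange is
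\[
 \frac{Z_{t+1}}4\sum_{j=0}^{b-1}\bP\{s_{t-j}=z\}\cdot\tfrac12j\varepsilon(1-\varepsilon)^{j-1}\ \ge\ 0 .
\]
For $j\ge b/4$ the factor after the probability is at least $1/32$. The state $z$ is visited in the first $3b/4$ steps of the block with probability at least $\bP\{\mathrm{Bin}(b/2,\varepsilon)\ge2\}\ge1/64$. Thus each exchange that is followed by a complete block saves $\Omega(1)$ visits compared with $W_1(z)$. On average over the exchanges the regret is $\Omega(\lfloor T/b\rfloor-1)=\Omega(\sqrt{VT})$, so this holds for some fixed sequence as well. \qed

\subsection{WHAT VALUES REVEAL ABOUT VISITS}\label{sec:rigid}
We turn to the $n$-episode algorithm. In this section and the next we assume
\begin{equation}\label{eq:near}
 \max_\mu|f_t(\mu)-f_1(\mu)|\le\varepsilon:=1/\sqrt n\qquad\text{for all }t\le n .
\end{equation}
Let $q_t^\mu(s)$ be the probability that $\mu$ visits $s$ in $M_t$. It depends only on the actions of $\mu$ below $s$. Let $Q_t^\mu(s,a)\in[0,1]$ be the expected return from playing $a$ in $s$ and then following $\mu$. It depends only on the actions of $\mu$ above $s$. Quantities without the index $t$ refer to $M_1$, and $\gap(\mu)=f^*-f(\mu)$. We have
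\begin{equation}\label{eq:one}
 f_t(\mu[s\to a])-f_t(\mu[s\to a'])=q_t^\mu(s)\big(Q_t^\mu(s,a)-Q_t^\mu(s,a')\big).
\end{equation}
The same identity holds for any objective $J$ that is a constant plus an expected sum of state-action costs in $M_1$, with its action values $Q_J$. Telescoping gives the performance difference formula \citep{kakade}: for $y\le s\le S+1$,
\begin{equation}\label{eq:pd}
 J(\mu|_y\sigma)-J(\mu|_s\sigma)=\sum_{x=y}^{s-1}q^\mu(x)\big(Q_J^\sigma(x,\sigma(x))-Q_J^\sigma(x,\mu(x))\big).
\end{equation}
Define the \textit{influence} of $s$ under $\mu$ by
\[
 u_s(\mu)=\alpha_s\,q^\mu(s),\qquad \alpha_s=\max_{\sigma,a,a'}\big(Q^\sigma(s,a)-Q^\sigma(s,a')\big)\in[0,1],
\]
and extend $q_t$ and $u_s$ linearly to mixtures of policies. The probability of visiting an influential state can change a lot between episodes. The following lemma shows that it does so essentially by a factor common to all policies.

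\begin{lemma}\label{lem:rigid}
If $\max_\mu u_s(\mu)>2\varepsilon$, then for each $t\le n$ there is a $w_t\ge1$ with $|q_t^\mu(s)/w_t-u_s(\mu)|\le2\varepsilon$ for all $\mu$.
\end{lemma}
\begin{proof}
Let $\sigma,a,a'$ attain $\alpha_s$, and put $\alpha=Q_t^\sigma(s,a)-Q_t^\sigma(s,a')\le1$. Apply \eqref{eq:one} to $\mu|_s\sigma$ in $M_t$ and in $M_1$. By \eqref{eq:near} we get $|\alpha q_t^\mu(s)-u_s(\mu)|\le2\varepsilon$ for all $\mu$. The assumption forces $\alpha>0$, and we take $w_t=1/\alpha$.
\end{proof}

Call a policy $\pi$ \textit{$\gamma$-safe} if
\[
 \gap(\mu|_s\pi)\le2\gap(\mu)+\gamma\qquad\text{for all $\mu$ and all }s\le S+1 .
\]
Every policy is $1$-safe, and a $\gamma$-safe policy has gap at most $\gamma$. Consider a stage with $\gamma\ge\gamma_{\min}$ and a $\gamma$-safe input $\pi$. Define the \textit{cost} of a policy as $c(\mu)=U-f(\mu)$.

\begin{lemma}\label{lem:query}
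With probability at least $1-\delta$ the following holds in all such stages.

(i) $\gap(\mu)+\gamma\le c(\mu)\le\gap(\mu)+4\gamma$ and $c(\mu|_s\pi)\le2c(\mu)$ for all $\mu$ and $s$.

(ii) Each cost query satisfies $|\hat c(\mu)-c(\mu)|\le\xi c(\mu)$.

(iii) Each ratio query with $u_s(\nu)\ge\theta$ satisfies $|u_s(\nu)\hat R(\mu)-u_s(\mu)|\le\xi(u_s(\mu)+\theta)$.

(iv) The gaps of the policies played in a single query sum to $O(S^4A\iota/\gamma)$.
\end{lemma}
\begin{proof}
We take a union bound over at most $n^2$ uses of Hoeffding's inequality and $2n$ uses of \eqref{eq:chernoff}. The mean of $j\le n$ consecutive returns of $\mu$ is then within $\sqrt{\iota/j}+\varepsilon\le2\sqrt{\iota/j}$ of $f(\mu)$. So $U-f^*\in[\gamma,4\gamma]$, which together with safety gives (i).

When a cost query stops, its error is at most $\xi\hat c(\mu)/2$, which gives (ii). It stops after at most $\lceil36\iota/(\xi c(\mu))^2\rceil$ episodes, each with gap at most $c(\mu)$. A ratio query takes $O(S^4A\iota/\gamma)$ episodes. This gives (iv).

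For (iii), note that $\gamma\ge\gamma_{\min}$ implies $\varepsilon\le\xi\theta/32$, so Lemma~\ref{lem:rigid} applies. Let $w=\frac12\sum_tw_t$, summed over the episodes of the query. Then $w\ge32\iota/(\xi^2\theta)$. The means of $X/w$ and $Y/w$ are within $2\varepsilon$ of $u_s(\mu)$ and $u_s(\nu)$. So \eqref{eq:chernoff} with $\lambda=\xi/4$ gives
\[
 |X/w-u_s(\mu)|\le\tfrac\xi4\big(u_s(\mu)+\theta\big),\qquad |Y/w-u_s(\nu)|\le\tfrac\xi4\big(u_s(\nu)+\theta\big)\le\tfrac\xi2u_s(\nu).
\]
The unknown $w$ cancels in $X/Y$, and (iii) follows.
\end{proof}

\subsection{PROGRESS IN A SINGLE STAGE}
We assume the conclusions of Lemma~\ref{lem:query}. Let $e_s(\mu)=u_s(\mu)/c(\mu)$ be the influence per unit of cost. Call $\mu$ \textit{regular} if $e_s(\mu)\ge\zeta$ in each state $s$ with $\mu(s)\ne\pi(s)$. We say that $\mu_s$ \textit{covers} $s$ if
\begin{equation}\label{eq:cover}
 \frac{q^\mu(s)}{c(\mu)}\le32\,\frac{q^{\mu_s}(s)}{c(\mu_s)}\qquad\text{for each regular $\mu$ with }\mu(s)\ne\pi(s).
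\end{equation}
By construction, $\mu_s$ agrees with $\pi$ in all states from $s$ on.

\begin{lemma}\label{lem:sweep}
Suppose that $\mu_x$ covers $x$ for all $x<s$. Let $J\le c$ be an objective as in \eqref{eq:pd}, and suppose that $J>0$ and $|\hat J-J|\le4\xi J$ at all queries of \textsc{Sweep}$(s,\hat J)$. Then its output $\sigma$ satisfies
\[
 J(\mu|_y\sigma)\le J(\mu|_s\pi)+c(\mu)/32\qquad\text{for all regular $\mu$ and all }y\le s .
\]
\end{lemma}
\begin{proof}
Let $\beta(x,a)=Q_J^\sigma(x,\sigma(x))-Q_J^\sigma(x,a)$, and let $J_a$ be the true value of the query $\hat J_a$ at $x$. The actions above $x$ are final when $x$ is treated, so $J_{\sigma(x)}-J_a=q^{\mu_x}(x)\beta(x,a)$.

If the sweep changes the action in $x$, then $(1-4\xi)J_{\sigma(x)}<(1-8\xi)(1+4\xi)J_{\pi(x)}$, and so $J_{\sigma(x)}<J_{\pi(x)}$. Hence in all cases
\begin{equation}\label{eq:cons}
 \beta(x,\pi(x))\le0 .
\end{equation}
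Since $\mu_x$ agrees with $\pi$ from $x$ on, \eqref{eq:pd} and \eqref{eq:cons} give $J_{\sigma(x)}=J(\mu_x|_x\sigma)\le J(\mu_x)\le c(\mu_x)$. Moreover $(1-8\xi)\hat J_{\sigma(x)}\le\hat J_a$ for all $a$, which implies $J_a\ge(1-16\xi)J_{\sigma(x)}$. Thus
\[
 q^{\mu_x}(x)\beta(x,a)\le16\xi\,c(\mu_x).
\]
Now apply \eqref{eq:pd} to a regular $\mu$, noting that $\mu|_s\sigma=\mu|_s\pi$. The terms with $\mu(x)=\pi(x)$ are at most $0$ by \eqref{eq:cons}. By \eqref{eq:cover}, each other term is at most $512\xi c(\mu)=c(\mu)/(32S)$.
\end{proof}

\begin{lemma}\label{lem:cover}
For each state $s$, the policy $\mu_s$ covers $s$.
\end{lemma}
\begin{proof}
We use induction on $s$. For $s=1$ the claim follows from $c(\pi)\le2c(\mu)$. Let $s>1$, let $\mu$ be regular with $\mu(s)\ne\pi(s)$, and put $e=e_s(\mu)\ge\zeta$. Then $\alpha_s>0$, so it suffices to show that $e_s(\mu_s)\ge e/32$.

We first check that the ratio queries are accurate. Let $h(x,a)$ be the probability of reaching $s$ by playing $a$ in $x$ and then following $\pi$. Apply \eqref{eq:pd} to the probability of visiting $s$. Then use \eqref{eq:cover} for the states $x<s$, together with $c(\mu_x)\ge\gamma$ and $\pi=\mu_1[1\to\pi(1)]$. This gives
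\[
 q^\mu(s)\le q^\pi(s)+\!\!\sum_{x<s:\,\mu(x)\ne\pi(x)}\!\!q^\mu(x)h(x,\mu(x))
 \le\frac{32c(\mu)}\gamma\sum_{x<s}\sum_aq^{\mu_x[x\to a]}(s)\le\frac{32SA\,c(\mu)}\gamma\,q^\nu(s).
\]
So $u_s(\nu)\ge e\gamma/(32SA)\ge\theta$, and Lemma~\ref{lem:query}(iii) applies.

Since $u_s(\nu)/e\in[\gamma/(32SA),1/\zeta]$, one of the sweeps uses a $\lambda$ with $\lambda':=\lambda/u_s(\nu)\in[4/e,8/e]$. Put $J=c-\lambda'u_s$. Assume for a contradiction that $e_s<e/16$ at all queries of this sweep. At these queries $\lambda'u_s\le c/2$, so $J\ge c/2$. Also $\lambda'\theta\le8\theta/\zeta\le c/2$. Hence
\[
 |\hat J-J|\le\xi c+\xi\lambda'(u_s+\theta)\le2\xi c\le4\xi J .
\]
Lemma~\ref{lem:sweep} with $y=1$ shows that the output $\sigma$ satisfies
\[
 J(\sigma)\le c(\mu|_s\pi)-\lambda'u_s(\mu)+c(\mu)/32\le2c(\mu)-4c(\mu)+c(\mu)/32<0 .
\]
But $\sigma$ is itself queried at $x=1$, so $J(\sigma)>0$. This contradiction shows that some queried policy has $e_s\ge e/16$.

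Finally, $\theta/c\le e$, so Lemma~\ref{lem:query} gives $|u_s(\nu)\hat R/\hat c-e_s|\le3\xi(e_s+e)$ at each query. As $\xi\le2^{-14}$, the maximizer of $\hat R/\hat c$ has $e_s\ge e/32$.
\end{proof}

\begin{lemma}\label{lem:stage}
The output $\sigma$ of the stage is $\gamma/2$-safe.
\end{lemma}
\begin{proof}
Let $\mu$ be any policy. Define $\mu^\circ$ successively for $x=1,\dots,S$: let $\mu^\circ(x)=\mu(x)$ if $u_x(\mu^\circ)\ge2\zeta c(\mu)$, and $\mu^\circ(x)=\pi(x)$ otherwise. This is well defined, since $u_x$ depends only on the actions below $x$.

For $y\le S+1$, pass from $\mu|_y\sigma$ to $\mu^\circ|_y\sigma$ one state at a time, in increasing order. By \eqref{eq:one}, a change in $x$ alters $f$ by at most $u_x(\mu^\circ)<2\zeta c(\mu)$. Therefore
\[
 |c(\mu^\circ|_y\sigma)-c(\mu|_y\sigma)|\le2S\zeta c(\mu)=c(\mu)/32 .
\]
For $y=S+1$ this gives $c(\mu^\circ)\le\frac{33}{32}c(\mu)$, so $\mu^\circ$ is regular. Lemma~\ref{lem:sweep} applies to the last sweep with $J=c$ and yields $c(\mu^\circ|_y\sigma)\le\frac{33}{32}c(\mu^\circ)$. Altogether $c(\mu|_y\sigma)\le\frac98c(\mu)$. By Lemma~\ref{lem:query}(i),
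\[
 \gap(\mu|_y\sigma)\le\gap(\mu)+\tfrac18\big(\gap(\mu)+4\gamma\big)\le2\gap(\mu)+\gamma/2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fixed}
Under \eqref{eq:near}, with probability at least $1-\delta$ the gaps of the policies played by the $n$-episode algorithm sum to $O(S^3A\iota\sqrt n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stage} and induction, the input of the stage with accuracy $\gamma$ is $\gamma$-safe. The stage makes $O(S^2A\iota)$ queries, and the gaps in its first line sum to $O(\iota/\gamma)$. By Lemma~\ref{lem:query}(iv), the gaps in all stages sum to $O(S^6A^2\iota^2/\gamma_{\min})$. The remaining episodes contribute at most $n\gamma_{\min}$. Both terms are $O(S^3A\iota\sqrt n)$.
\end{proof}

\subsection{PROOF OF THEOREM \ref{thm:epi}}\label{sec:master}
We use the following case of Assumption~1 and Theorem~2 of \citet{weiluo}. Let $B\ge1$, let $\eta_t\ge\max_\pi|f_{t+1}(\pi)-f_t(\pi)|$, and write $\eta_{<t}=\sum_{\tau<t}\eta_\tau$. Suppose that a base algorithm announces a number $\tilde f_t\in[0,1]$ before each episode. Suppose also that whenever $\eta_{<t}\le B/\sqrt t$, with probability $1-\delta/T$,
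\begin{equation}\label{eq:master}
 \tilde f_t\ge\min_{\tau\le t}f_\tau^*-\eta_{<t}\qquad\text{and}\qquad \frac1t\sum_{\tau\le t}(\tilde f_\tau-r_\tau)\le\frac B{\sqrt t}+\eta_{<t}.
\end{equation}
Then MASTER, which does not know the $\eta_t$, has with high probability regret
\[
 \Ot\big(\min\{B\sqrt{L'T},\ B^{2/3}\eta_{<T}^{1/3}T^{2/3}+B\sqrt T\}\big),\qquad L'=1+\#\{t<T:\eta_t\ne0\}.
\]

We take $\eta_t=B\max_\pi|f_{t+1}(\pi)-f_t(\pi)|$, with $B$ chosen below. The condition $\eta_{<t}\le B/\sqrt t$ then says that the global variation up to episode $t$ is at most $1/\sqrt t$. Our base algorithm runs the $2^j$-episode algorithm on the block $[2^j,2^{j+1})$ for $j=0,1,\dots$, with confidence parameter $\delta/(2T^2)$.

Fix a $t$ that satisfies the condition. We may freeze the MDP after episode $t$, so that \eqref{eq:near} holds in each block that starts by episode $t$. By Theorem~\ref{thm:fixed} and Azuma-Hoeffding there is a known $B_0=\Ot(S^3A)$ such that, with probability $1-\delta/T$,
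\[
 \Big|\sum_\tau(f_1^*-r_\tau)\Big|\le B_02^{j/2}
\]
for the sum over each initial segment of each such block $j$.

Let $\tilde f_1=1$. In block $j\ge1$, let $\tilde f_\tau$ be the mean return of block $j-1$ plus $B_02^{-(j-1)/2}$, truncated at $1$. Then
\[
 f_1^*\le\tilde f_\tau\le f_1^*+2B_02^{-(j-1)/2}.
\]
Summing over the blocks gives $\sum_{\tau\le t}(\tilde f_\tau-r_\tau)=O(B_0\sqrt t)$. So \eqref{eq:master} holds with $B=O(B_0)$. Since $\eta_{<T}=BG_T$ and $L'=L$, the regret bound follows. The base algorithm only stores polynomially many policies and compares empirical averages, so the running time is polynomial. \qed

\section{DISCUSSION AND EXTENSIONS}\label{sec:disc}
The restart scheme of Theorem~\ref{thm:main} needs no information about the variation in individual phases. Nor does its bound involve the diameter $\hat D$ of mixtures of the $M_t$, which \citet[Section~6]{oga} show can be infinite. A mixture enters only through the snapshot. Either its diameter is at most $2D$ by Lemma~\ref{lem:snap}, or the local variation during the snapshot pays for the whole phase.

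Both of our algorithms estimate values by playing policies, and neither computes them in an estimated MDP. The next example shows why.

\textbf{Example.} Consider two episodic MDPs with three states. In the first, action $a$ in state~$1$ pays $0$ and leads to state~$2$, while action $a'$ pays $1/4$ and leads to state~$3$. State~$2$ pays $1/2$, state~$3$ pays $0$, and both end the episode. In the second MDP, states $2$ and $3$ are exchanged. In both MDPs the actions $a$ and $a'$ have the values $1/2$ and $1/4$, so $G_T=0$ for any sequence of them. If the MDP of each episode is drawn by a fair coin, then both actions lead to states $2$ and $3$ equally often. Any model with these transition probabilities and the correct rewards in state~$1$ prefers the wrong action by $1/4$.

\medskip
Two questions remain open. First, our bounds are tight in $G$, $V$ and $T$, but their polynomial factors are larger than those known for the local variation, and we have not determined the best ones. Second, Theorem~\ref{thm:main} holds in expectation and uses $\Lambda$ and bounds on both variations, whereas Theorem~\ref{thm:epi} needs no prior knowledge. We do not know whether the rate of Theorem~\ref{thm:main} can be attained when $G$ and $V$ are unknown.

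\end{document}
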